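# EQUIVALENT POLYNOMIALS AND THE REACH OF THE BAUM–SELL TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

This paper asks how far the growth transformation of Baum and Sell can move a point when we are free to rewrite the polynomial being maximized. Let $\bar M$ be the product of simplices

$$x_{ij}\ge 0,\qquad \sum_{j=1}^{q_i}x_{ij}=1\qquad(i=1,\dots,k;\ q_i\ge2),$$

and let $M$ be its interior. Write $\mathscr P$ for the set of polynomials with nonnegative coefficients. If $Q\in\mathscr P$ involves a variable from each row $x_i=(x_{ij})_j$, then

$$\mathscr T_Q(x)_{ij}=x_{ij}\frac{\partial Q}{\partial x_{ij}}\Big[\sum_l x_{il}\frac{\partial Q}{\partial x_{il}}\Big]^{-1}$$

does not decrease $Q$ [2], [3]. Now fix a real polynomial $P$, not constant on $M$. We call such a $Q$ a *representative* of $P$ if $Q=\phi\circ P$ on $M$, where $\phi$ is a $C^1$-function with $\phi'>0$ on the interval $P(M)$. Every representative has the same hills and critical points in $M$ as $P$, and gives a growth transformation for $P$.

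Baum and Sell [3, §5] noticed that polynomials which agree on $M$ can give different transformations. They used this to shorten the step. We shall determine how much the step can be lengthened.

For probability vectors put $D(a,b)=\sum_j a_j\log(a_j/b_j)$. When $k=1$, $c\in\bar M$ and $x\in M$, let

$$B(c,x)=\{y\in M: D(c,y)<D(c,x)\}$$

be the open Kullback–Leibler ball with center $c$ whose boundary passes through $x$. Our main result takes its simplest form in this case.

**THEOREM.** *Let $k=1$, and let $x\in M$ be a point that is not critical for $P|_M$. Among the balls $B(c,x)$ contained in $\{P>P(x)\}$ there is a largest one, and its center $c(x)$ differs from $x$. For every representative $Q$, the point $\mathscr T_Q(x)$ lies on the segment from $x$ to $c(x)$. Every interior point of this segment equals $\mathscr T_Q(x)$ for some representative $Q$.*

Thus the step can be pushed up to the medial axis of the hill, in the sense of Blum [4] with $D$ in place of distance, and no further.

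In §2 we treat the polynomials that agree on $M$ with a power of a positive $P$. The result, Theorem 1, is the basis of the paper, and its proof is given in §6. In §3 we characterize, for every $k$, the uniform limits of the maps $\mathscr T_Q$ on compact subsets of $M$, and we deduce the theorem above. Examples follow in §4. In §5 we find the infimum, over all representatives, of the rate of convergence at a nondegenerate maximum in $M$. Our constructions give no bound on the degree of $Q$.

The restrictions on $\mathscr T_Q$ come from the known convexity of $\log Q$ in the variables $\log x_{ij}$, which Doyle and Reeds [7] make the foundation of their account. What we add is the converse: in the limit there are no other restrictions. Particular representatives of polynomials with signed coefficients are constructed in [9] and [1]. In statistical language, a representative supplies a multinomial data augmentation for the EM algorithm [6]. Meng and van Dyk [11] speed up EM by searching within parametrized families of augmentations, and Meng [10] asks which minorization methods are EM algorithms. Here we optimize over all polynomial representatives.

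**2. Monomials that support a function.** We write $D(x,y)=\sum_iD(x_i,y_i)$, and $\|f\|_r$ for the $C^r$-norm on $\bar M$. If $m\in R^k$ and $\eta\in R$, then $m+\eta$ means that $\eta$ is added to each entry. For $f\in C^1(M)$ put

$$(\nabla_if)_j=x_{ij}\Big(\frac{\partial f}{\partial x_{ij}}-\sum_lx_{il}\frac{\partial f}{\partial x_{il}}\Big).$$

This does not depend on how $f$ is extended off $M$. For a tangent vector $v$ we have $df_x(v)=\sum_{i,j}(\nabla_if)_j\,v_{ij}/x_{ij}$.

The *mean degree* of a nonzero $Q\in\mathscr P$ is the vector

$$m^Q_i(x)=\sum_jx_{ij}\frac{\partial\log Q}{\partial x_{ij}}.$$

With this notation,

$$\mathscr T_Q(x)_i=x_i+\frac{\nabla_i\log Q(x)}{m_i^Q(x)}.\tag{1}$$

The numerator depends only on $Q|_M$. So for a given function on $M$, a long step means a small mean degree.

**DEFINITION.** For $x,y\in M$ and $m\in R^k$ let

$$G_f(x,y;m)=f(y)-f(x)-\sum_{i,j}\mu_{ij}\log\frac{y_{ij}}{x_{ij}},\qquad \mu_{ij}=m_ix_{ij}+(\nabla_if)_j(x).\tag{2}$$

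We let $A_f(x)$ be the set of all $m$ such that $G_f(x,y;m)\ge0$ for every $y\in M$.

Thus $m\in A_f(x)$ when the monomial with real exponents $\mu_{ij}$ that is tangent to $e^f$ at $x$ stays below $e^f$ on $M$. Since

$$G_f(x,y;m)=G_f(x,y;0)+\sum_im_iD(x_i,y_i),$$

the set $A_f(x)$ is closed and convex, and we may increase the entries of any of its members. If $f$ is bounded and $m\in A_f(x)$, then $\mu_{ij}\ge0$, as one sees by letting the single coordinate $y_{ij}$ tend to $0$.

**LEMMA 1.** *If $0\neq Q\in\mathscr P$, then $m^Q(x)\in A_{\log Q}(x)$ for all $x\in M$.*

*Proof.* This is the convexity mentioned above. Let $Q=\sum C_\alpha x^\alpha$ and $\pi_\alpha=C_\alpha x^\alpha/Q(x)$. The exponents in (2) are $\mu_{ij}=\sum_\alpha\pi_\alpha\alpha_{ij}$. By the inequality of the means,

$$Q(y)/Q(x)=\sum_\alpha\pi_\alpha(y/x)^\alpha\ge (y/x)^{\mu}.\qquad∎$$

**LEMMA 2.** *There is a constant $C_0$ such that $|G_f(x,y;0)|\le C_0\|f\|_2D(x,y)$ for all $f\in C^2(\bar M)$. Consequently:*

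(a) *the vector with all entries $C_0\|f\|_2$ belongs to every $A_f(x)$;*

(b) *if $m\in A_f(x)$ and $C_0\|f-g\|_2\le\eta$, then $m+\eta\in A_g(x)$.*

*Proof.* Write $(\nabla_if)_j=x_{ij}h_{ij}$ and $r_{ij}=y_{ij}/x_{ij}$. The $h_{ij}$ are bounded by a constant times $\|f\|_1$, and

$$G_f(x,y;0)=[f(y)-f(x)-df_x(y-x)]+\sum x_{ij}h_{ij}(r_{ij}-1-\log r_{ij}).$$

Now use $D(x,y)=\sum x_{ij}(r_{ij}-1-\log r_{ij})$, Taylor's formula, and Pinsker's inequality $|x-y|^2\le2D(x,y)$. Part (a) is immediate, and (b) follows because $G_f(x,y;0)$ is linear in $f$. ∎

**LEMMA 3.** *Let $f\in C^2(\bar M)$, $m\in A_f(x^0)$ and $\eta>0$. Then $m+\eta\in A_f(x)$ for all $x$ near $x^0$.*

*Proof.* Put $g_x(y)=G_f(x,y;m+\eta)$. This function and its differential vanish at $y=x$. Since $g_{x^0}\ge\eta D(x^0,\cdot)$, the Hessian of $g_{x^0}$ at $x^0$ is positive definite. Hence there is a Euclidean ball $U\subset M$ about $x^0$ such that $g_x$ is convex on $U$, and therefore nonnegative on $U$, whenever $x\in U$.

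By (2),

$$|g_x(y)-g_{x^0}(y)|\le\delta(x)\Big(1+\sum|\log y_{ij}|\Big),$$

where $\delta(x)\to0$ as $x\to x^0$. Outside $U$ the last factor is at most a constant times $D(x^0,y)$. So $g_x\ge0$ there as well when $x$ is near $x^0$. ∎

We can now state the converse of Lemma 1. The equality $Q=P^N$ in it is exact.

**THEOREM 1.** *Let $P$ be a real polynomial with $P>0$ on $\bar M$. Let $K\subset M$ be compact and $m:K\to R^k$ continuous. The following are equivalent.*

(A) *$m(x)\in A_{\log P}(x)$ for every $x\in K$.*

(B) *For every $\varepsilon>0$ there are an integer $N\ge1$ and $Q\in\mathscr P$ such that $Q=P^N$ on $M$ and $|N^{-1}m^Q-m|<\varepsilon$ on $K$.*

Lemma 1 gives $N^{-1}m^Q(x)\in A_{\log P}(x)$, so (B) implies (A). The other implication is proved in §6.

For a single simplex, one polynomial can be nearly optimal at all points of $K$ at once.

**COROLLARY.** *Let $k=1$ and $P>0$ on $\bar M$, and put*

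$$m_*(x)=\sup_{y\ne x}\frac{-G_{\log P}(x,y;0)}{D(x,y)}.$$

*If $Q\in\mathscr P$ equals $P^N$ on $M$, then $m^Q\ge Nm_*$. For each compact $K\subset M$ and $\varepsilon>0$ there are such $N$ and $Q$ with $m^Q\le N(m_*+\varepsilon)$ on $K$.*

*Proof.* We have $A_{\log P}(x)=[m_*(x),\infty)$. The function $m_*$ is finite by Lemma 2, lower semicontinuous by its definition, and upper semicontinuous by Lemma 3. Apply Lemma 1 and Theorem 1. ∎

The formula for $m_*$ is the analogue for $D$ of the sharp quadratic majorizers of de Leeuw and Lange [5].

**3. Representatives and the transformation $\mathscr T_Q$.** We return to an arbitrary $P$. For a representative $Q=\phi\circ P$ put $w^Q=m^Q\phi(P)/\phi'(P)$. Then (1) becomes

$$\mathscr T_Q(x)_i=x_i+\nabla_iP(x)/w_i^Q(x).\tag{3}$$

**DEFINITION.** Let $x\in M$ and $c\in\bar M$, and let $I=\{i:c_i\ne x_i\}$. We write $c\in S(x)$ if the following two conditions hold.

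(i) For each $i\in I$ there is $w_i>0$ with $c_i=x_i+\nabla_iP(x)/w_i$.

(ii) $P(y)>P(x)$ for every $y\in M$ such that $y_i=x_i$ for $i\notin I$ and
$$\sum_{i\in I}w_iD(c_i,y_i)<\sum_{i\in I}w_iD(c_i,x_i).$$

In particular $x\in S(x)$.

**THEOREM 2.** *Let $K\subset M$ be compact and $\sigma:K\to\bar M$ continuous. Then $\sigma$ is a uniform limit on $K$ of transformations $\mathscr T_Q$, with $Q$ a representative of $P$, if and only if $\sigma(x)\in S(x)$ for every $x\in K$.*

To pass from powers of $P$ to increasing functions of $P$, we compose $P$ with a very convex function. This device is familiar from the convexification of quasi-convex functions, cf. [8]. Put

$$\ell_{x,w}(y)=\sum_{i,j}(\nabla_iP)_j(x)\log\frac{y_{ij}}{x_{ij}}-\sum_iw_iD(x_i,y_i).$$

If (i) holds and $y_i=x_i$ for $i\notin I$, then

$$\ell_{x,w}(y)=\sum_{i\in I}w_i\,[D(c_i,x_i)-D(c_i,y_i)],\tag{4}$$

whatever values are given to the $w_i$ with $i\notin I$.

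For $\lambda>0$ let $E_\lambda(s)=(e^{\lambda s}-1)/\lambda$. This is nondecreasing in $\lambda$, and $E_\lambda(s)\ge\max(s,-1/\lambda)$. Let $A^\lambda(x)$ be the set of $w$ for which

$$E_\lambda(P(y)-P(x))\ge\ell_{x,w}(y)\qquad(y\in M).$$

It is convex and grows with $\lambda$. With $f_\lambda=\lambda^{-1}e^{\lambda P}$, a direct computation gives

$$w\in A^\lambda(x)\iff e^{\lambda P(x)}w\in A_{f_\lambda}(x).\tag{5}$$

**LEMMA 4.** *Let $K\subset M$ be compact, and let $w:K\to(0,\infty)^k$ be continuous with $w(x)\in A^\lambda(x)$ for a fixed $\lambda$. Then $w$ is a uniform limit on $K$ of functions $w^Q$, with $Q$ a representative of $P$.*

*Proof.* Fix $\eta>0$. Approximate $\exp(\lambda^{-1}e^{\lambda s})$ in the $C^2$-norm on the interval $P(\bar M)$ by a polynomial $\psi$. We can arrange that $\psi>0$, $\psi'>0$ and $|\psi'/\psi-e^{\lambda s}|<\eta$ on this interval, and that $C_0\|\log\psi(P)-f_\lambda\|_2\le\eta$.

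By (5) and Lemma 2(b), $e^{\lambda P(x)}w(x)+\eta\in A_{\log\psi(P)}(x)$. Theorem 1 gives $Q\in\mathscr P$ with $Q=\psi(P)^N$ on $M$ and with $N^{-1}m^Q$ within $\eta$ of $e^{\lambda P}w+\eta$ on $K$. The entries of $m^Q$ are then positive, so $Q$ is a representative. Finally $w^Q=N^{-1}m^Q\,\psi(P)/\psi'(P)$, and this tends uniformly to $w$ as $\eta\to0$. ∎

**LEMMA 5.** *Let $c\in S(x)$, with $I$ and $w_i$ as in the definition, and let $\eta>0$. Put $w^\lambda_i=w_i+\eta$ for $i\in I$ and $w_i^\lambda=\lambda$ for $i\notin I$. Then $w^\lambda\in A^\lambda(x)$ for all large $\lambda$.*

*Proof.* We may assume $P(x)=0$. Let $Y=\{y\in M:y_i=x_i\text{ for }i\notin I\}$, and let $\ell$ be the function (4) on $Y$. Condition (ii) says that $P>0$ wherever $\ell>0$. We must show that

$$u_\lambda(y)=E_\lambda(P(y))-\ell_{x,w^\lambda}(y)$$

is nonnegative on $M$. Note that $u_\lambda$ is nondecreasing in $\lambda$, and that $u_\lambda$ and $du_\lambda$ vanish at $x$.

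We first work near $x$. Let $F_i(v)=\sum_jv_{ij}^2/x_{ij}$. The Hessian of $u_\lambda$ at $x$ has the form $\Theta+\lambda\Xi$, where

$$\Xi(v)=dP_x(v)^2+\sum_{i\notin I}F_i(v)$$

and $\Theta$ is independent of $\lambda$. On vectors tangent to $Y$, the form $\Theta$ is the Hessian of $P-\ell$ plus $\eta\sum_{i\in I}F_i$.

We claim that $\Theta(v)>0$ if $v\ne0$ and $\Xi(v)=0$. If $I$ is empty there is no such $v$. Otherwise $d\ell_x=dP_x\ne0$ on the tangent space of $Y$. So near $x$ the set $\{\ell=0\}$ is a hypersurface of $Y$, and its tangent space at $x$ is the null space of $\Xi$. On this hypersurface $P-\ell=P\ge0$, by (ii) and continuity. Since $x$ is a critical point of $P-\ell$ on $Y$, the Hessian of $P-\ell$ is nonnegative on the null space of $\Xi$. This proves the claim.

By compactness of the unit sphere (Finsler's lemma), $\Theta+\lambda_0\Xi$ is positive definite for large $\lambda_0$. Hence there is an open neighborhood $U$ of $x$ on which $u_\lambda\ge u_{\lambda_0}\ge0$ for all $\lambda\ge\lambda_0$.

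We may also take $\lambda_0$ so large that every exponent $w_i^{\lambda_0}x_{ij}+(\nabla_iP)_j(x)$ is positive. For $i\in I$ this exponent is $w_ic_{ij}+\eta x_{ij}$. Then $u_{\lambda_0}(y)\to\infty$ as $y$ approaches the boundary. Therefore the sets

$$\{y\in M\setminus U:u_\lambda(y)\le0\},\qquad\lambda\ge\lambda_0,$$

are compact and decreasing.

Suppose they had a common point $y$. Since $u_\lambda(y)$ stays bounded, we must have $y\in Y$ and $P(y)\le0$. Letting $\lambda\to\infty$ then gives $\ell(y)\ge\eta D(x,y)>0$, which contradicts (ii). So these sets are empty for large $\lambda$. ∎

*Proof of Theorem 2.* Let $Q=\phi\circ P$ be a representative. Lemma 1 says that

$$\log Q(y)-\log Q(x)\ge\frac{\phi'(P(x))}{\phi(P(x))}\,\ell_{x,w^Q(x)}(y).\tag{6}$$

Hence $\ell_{x,w^Q(x)}(y)>0$ implies $P(y)>P(x)$.

Suppose $\mathscr T_{Q_\nu}(x)\to c$. For $i\in I$, formula (3) shows that $\nabla_iP(x)\neq0$ and that $w_i^{Q_\nu}(x)$ tends to a number $w_i\in(0,\infty)$ satisfying (i). If $y$ is as in (ii), then $\ell_{x,w^{Q_\nu}(x)}(y)$ tends to the positive number (4). So $P(y)>P(x)$, and $c\in S(x)$.

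Conversely, suppose $\sigma(x)\in S(x)$ on $K$, and fix $\varepsilon>0$. For each $x^0\in K$, Lemma 5 gives $\lambda$ and a vector $w$ with positive entries such that, at $x=x^0$,

$$w\in A^\lambda(x),\qquad|x_i+\nabla_iP(x)/w_i-\sigma(x)_i|<\varepsilon\quad(i=1,\dots,k).\tag{7}$$

After increasing $w$ slightly, (7) holds for all $x\in K$ near $x^0$, by (5) and Lemma 3.

Cover $K$ by finitely many such neighborhoods and use the largest of their $\lambda$'s. For fixed $x$, the positive vectors $w$ satisfying (7) form a convex set, because the second condition confines each $w_i$ to an interval. A partition of unity therefore gives a continuous positive $w(x)$ satisfying (7) on all of $K$. Lemma 4 and (3) complete the proof. ∎

*Proof of the main theorem.* Let $k=1$, and suppose that $c\neq x$ and $B(c,x)\subset\{P>P(x)\}$. The differential of $-D(c,\cdot)$ at $x$ is the nonzero form $v\mapsto\sum(c_j-x_j)v_j/x_j$. Wherever this form is positive we have $dP_x(v)\ge0$. Since $dP_x\ne0$, the two forms are positive multiples of each other. That is, $c=x+\nabla P(x)/w$ for some $w>0$.

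It follows that $S(x)$ is exactly the set of centers of the balls $B(c,x)$ contained in $\{P>P(x)\}$. By (4) these balls are the sets $\{\ell_{x,w}>0\}$, which grow as $w$ decreases. By Theorem 2 with $K=\{x\}$, the set $S(x)$ is the closure of the set of points $\mathscr T_Q(x)$, and by (3) none of these equals $x$. So $S(x)$ is a closed segment from $x$ to a point $c(x)\ne x$, and $B(c(x),x)$ is the largest ball.

Given an interior point $c$ of the segment, choose $Q$ with $\mathscr T_Q(x)$ beyond $c$. Following [3, §5], we shorten the step by multiplying $Q$ by $1-\tau+\tau(\sum_jx_j)^a$, where $0\le\tau\le1$ and $a$ is a positive integer. This leaves $Q|_M$ unchanged and increases $m^Q$ by $\tau a$, which can be any positive number. By (1), a suitable choice gives the point $c$. ∎

**4. Three examples.** In this section $k=1$.

*The example of Baum and Sell.* Let $P=x_1^2+4x_2x_3$, as in [3, §4]. Then

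$$\mathscr T_P(x)=(x_1^2,\,2x_2x_3,\,2x_2x_3)/P(x).$$

Suppose $x_2\ne x_3$, and let $x'=(x_1,x_3,x_2)$. Then $P(x')=P(x)$ and $D(\mathscr T_P(x),x')=D(\mathscr T_P(x),x)$. Any ball through $x$ with its center further along the ray contains $x'$, so $c(x)=\mathscr T_P(x)$. At these points no representative takes a longer step than $P$ itself. The segment $x_2=x_3$, which contains the range of $\mathscr T_P$, serves as a medial axis.

*Two variables.* Let $q_1=2$, so that balls are intervals. Move uphill from a noncritical point $x$, and suppose that $P$ first returns to the value $P(x)$ at $x'\in M$. Then $c=c(x)$ is determined by $D(c,x)=D(c,x')$, that is,

$$c_1=\frac{\log(x_2/x_2')}{\log(x_1'/x_1)+\log(x_2/x_2')}.$$

So the step can be brought arbitrarily near the Kullback–Leibler midpoint of the hill.

*The powers in Theorem 1 are needed.* Let $q_1=2$, $P=6+8x_1-x_1^2$ and $x=(\frac12,\frac12)$. Suppose $Q\in\mathscr P$ equals $P$ on $M$, and let $\mathbf E$ denote the average with the weights $\pi_\alpha$ of Lemma 1. Differentiating $Q(s,1-s)$ once and twice at $s=\frac12$ gives

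$$\mathbf E(\alpha_1-\alpha_2)=\tfrac{14}{39},\qquad \mathbf E[(\alpha_1-\alpha_2)^2-\alpha_1-\alpha_2]=-\tfrac2{39}.$$

Since $\alpha_1-\alpha_2$ is an integer, $(\alpha_1-\alpha_2)^2\ge\alpha_1-\alpha_2$. Hence $\mathbf E\alpha_2\ge\frac1{39}$, and

$$\mathscr T_Q(x)_2=\frac{\mathbf E\alpha_2}{\frac{14}{39}+2\,\mathbf E\alpha_2}\ge\frac1{16}.$$

On the other hand, $\log P$ is a convex function of $\log x_1$ on $M$, its second derivative being $x_1(48-24x_1-8x_1^2)/P^2>0$. So $P(y)\ge P(x)(y_1/x_1)^{14/39}$, which says that $\frac{14}{39}\in A_{\log P}(x)$. By Theorem 1 and (1), polynomials in $\mathscr P$ that agree on $M$ with powers of $P$ bring $\mathscr T_Q(x)_2$ arbitrarily close to $0$.

Replacing a likelihood $P$ by $P^N$ amounts to repeating the data $N$ times. The example shows that this can allow a longer step than every representation of the original likelihood.

**5. The rate of convergence at a maximum.** Let $x^*\in M$ be a local maximum of $P|_M$ at which the Hessian $-H$ is negative definite. For $w\in(0,\infty)^k$ consider the quadratic form

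$$F_w(v)=\sum_{i,j}w_iv_{ij}^2/x^*_{ij}$$

on the tangent space. Let $a(w)$ and $b(w)$ be the least and greatest eigenvalues of $H$ relative to $F_w$, and put

$$\kappa=\inf_w\,b(w)/a(w).$$

When $k=1$ the ratio does not depend on $w$, and $\kappa$ is the condition number of $H$ in the Fisher metric.

**THEOREM 3.** *As $Q$ ranges over the representatives of $P$, the infimum of the spectral radius of the derivative of $\mathscr T_Q$ at $x^*$ is $1-1/\kappa$.*

*Proof.* Let $w=w^Q(x^*)$. Since $\nabla_iP(x^*)=0$, formula (3) shows that the derivative is $v\mapsto v-\Lambda v$. Here $\Lambda$ is defined, in terms of the associated bilinear forms, by $F_w(\Lambda v,v')=H(v,v')$. Expanding (6) to second order at $x^*$ gives $H\le F_w$, that is, $b(w)\le1$. The spectral radius is therefore

$$1-a(w)\ge1-a(w)/b(w)\ge1-1/\kappa.$$

Conversely, choose $w$ with $b(w)/a(w)$ close to $\kappa$, and scale it so that $b(w)$ is slightly less than $1$. Consider

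$$E_\lambda(P(y)-P(x^*))+\sum_iw_iD(x_i^*,y_i).$$

Since $E_\lambda(s)\ge s$ and $F_w-H$ is positive definite, this is nonnegative on a neighborhood of $x^*$ that does not depend on $\lambda$. Outside that neighborhood the sum has a positive lower bound, while $E_\lambda\ge-1/\lambda$. Hence $w\in A^\lambda(x^*)$ for large $\lambda$. By Lemma 4 there are representatives with $w^Q(x^*)$ arbitrarily near $w$. Their spectral radii approach $1-a(w)$, which is close to $1-1/\kappa$. ∎

If $M$ is a segment, then $\kappa=1$ and the infimum is $0$. For instance, $P=(2+x_1)^{125}x_1^{34}x_2^{38}$ gives the genetic linkage iteration of [6], whose rate is about $0.13$. Other representatives of this $P$ have rates as small as we please.

**6. Proof of Theorem 1.** It remains to show that (A) implies (B). We first construct a polynomial with nearly the right values and mean degree, and then correct its values exactly. The difficulty is that the correction must add little to the mean degree. The next lemma provides for this. Its use of a telescoping sum of Bernstein polynomials was suggested by the coin simulations of Nacu and Peres [12].

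Let $\Pi_d$ be the space of restrictions to $\bar M$ of polynomials of degree at most $d$, where $d\geq1$. We use two classical facts, with constants depending only on $\bar M$.

* *Markov's inequality* for convex bodies [13], applied twice: $\|h\|_2\le Cd^4\|h\|_0$ for $h\in\Pi_d$.
* *Jackson's theorem* (see [14], after extending $g$ beyond $\bar M$): for $g\in C^5(\bar M)$ there is $h\in\Pi_d$ with $\|g-h\|_0\le Cd^{-5}\|g\|_5$.

For $H\in\mathscr P$ put

$$[H]=\max_{\bar M}\Big(H+\sum x_{ij}\,\partial H/\partial x_{ij}\Big).$$

**LEMMA 6.** (a) *A polynomial that is positive on $\bar M$ agrees there with a member of $\mathscr P$.*

(b) *There is a constant $C_1$, depending only on $\bar M$, with the following property. For every real polynomial $g$ there are $H\in\mathscr P$ and $b\ge0$ such that $H=g+b$ on $\bar M$ and $b+[H]\le C_1\|g\|_5$.*

Part (a) is a form of Pólya's theorem.

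*Proof.* Let

$$\mathscr B_rh(x)=\sum_\alpha h(\alpha/r)\prod_i\binom r{\alpha_i}x_i^{\alpha_i}$$

be the Bernstein operator, the sum being over the $\alpha$ all of whose rows sum to $r$. It maps $\Pi_d$ into itself, because a multinomial moment of order at most $d$ is a polynomial of degree at most $d$. By Taylor's formula and Markov's inequality,

$$\|\mathscr B_rh-h\|_0\le Cr^{-1}\|h\|_2\le C'd^4r^{-1}\|h\|_0\qquad(h\in\Pi_d).$$

So $\mathscr B_r$ is invertible on $\Pi_d$ for large $r$, and $\mathscr B_r^{-1}g\to g$ as $r\to\infty$. If $g>0$, then $\mathscr B_r^{-1}g>0$ for large $r$, and $g=\mathscr B_r(\mathscr B_r^{-1}g)$ proves (a).

For (b), let $g\in\Pi_d$ and $r=\lceil2C'd^4\rceil$. Then $g=\mathscr B_rh$ with $\|h\|_0\le2\|g\|_0$. Put $b=\|h\|_0$ and $H=\mathscr B_r(h+b)$. This polynomial belongs to $\mathscr P$, is homogeneous of degree $kr$, and equals $g+b$ on $\bar M$. Euler's identity gives

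$$b+[H]\le C''d^4\|g\|_0.\tag{8}$$

Now let $g$ be any polynomial. Choose $g_l\in\Pi_{2^l}$, $l\ge0$, with $\|g-g_l\|_0\le C2^{-5l}\|g\|_5$, taking $g_l=g$ as soon as $2^l\ge\deg g$. Apply (8) to each term of the finite sum

$$g=g_0+\sum_{l\ge1}(g_l-g_{l-1}),$$

and add the results. Since $\sum_l2^{4l}2^{-5l}<\infty$, this proves (b). ∎

**LEMMA 7.** *Let $f\in C^\infty(\bar M)$, let $K\subset M$ be compact, and let $m:K\to R^k$ be continuous with $m(x)\in A_f(x)$. For every $\varepsilon>0$ there are an integer $N\geq1$ and $R\in\mathscr P$, positive on $\bar M$, such that*

$$\|N^{-1}\log R-f\|_5<\varepsilon\qquad\text{and}\qquad|N^{-1}m^R-m|<\varepsilon\ \text{ on }K.$$

*Proof.* Fix $\eta>0$. We shall make both errors $O(\eta)$.

*Step 1: extending $m$.* By Lemma 3, $K$ is covered by finitely many open sets $U_a\subset M$, with points $x^a\in K\cap U_a$, such that $m(x^a)+\eta\in A_f(x)$ on $U_a$ and $|m-m(x^a)|<\eta$ on $K\cap U_a$. On $M\setminus K$ use the constant vector of Lemma 2(a). Combine these constant vectors by a smooth partition of unity, and add $\eta$ once more.

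Since the sets $A_f(x)$ are convex, we obtain a smooth $\tilde m:M\to R^k$ with $\tilde m-m=O(\eta)$ on $K$ and

$$\Phi(x,y):=G_f(x,y;\tilde m(x))\ge\eta D(x,y)\ge\tfrac\eta2|x-y|^2\qquad(x,y\in M).\tag{9}$$

The corresponding exponents $\mu_{ij}(x)$ in (2) are smooth and positive.

*Step 2: moving away from the boundary.* For $\delta>0$ let

$$\theta(y)_{ij}=\frac{y_{ij}+\delta}{1+q_i\delta}.$$

This maps $\bar M$ onto a compact set $L\subset M$. If $0\ne R_0\in\mathscr P$, then $R=R_0\circ\theta$ belongs to $\mathscr P$ and is positive on $\bar M$. The chain rule gives

$$\Big(\min_j\frac{y_{ij}}{y_{ij}+\delta}\Big)\,m_i^{R_0}(\theta y)\le m_i^R(y)\le m_i^{R_0}(\theta y).$$

Choose $\delta$ so small that $\|f\circ\theta-f\|_5<\eta$ and that, on $K$, we have $|\tilde m\circ\theta-\tilde m|<\eta$ and $y_{ij}/(y_{ij}+\delta)>1-\eta$. It now suffices to find $N$ and $R_0\in\mathscr P$ such that $N^{-1}\log R_0$ is close to $f$ in $C^5(L)$ and $N^{-1}m^{R_0}$ is uniformly close to $\tilde m$ on $L$.

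*Step 3: superposing the supporting monomials.* Let $\chi$ be a smooth nonnegative function with compact support in $M$, equal to $1$ near $L$. Let $p=\dim M$. For a positive integer $\beta$ and $y$ in the open positive orthant, put

$$Z(y)=\beta^{p/2}\int_M\chi(x)\,e^{\beta f(x)}\prod_{i,j}\Big(\frac{y_{ij}}{x_{ij}}\Big)^{\beta\mu_{ij}(x)}dx.$$

For $y\in M$ the integrand is $\chi(x)e^{\beta f(y)}e^{-\beta\Phi(x,y)}$. Hence $Z=e^{\beta f}J_\beta$ on $M$, where

$$J_\beta(y)=\int_{R^p}\chi(y+\beta^{-1/2}\xi)\,\exp\{-\beta\Phi(y+\beta^{-1/2}\xi,\,y)\}\,d\xi.$$

For every $y$, the function $\Phi(y+v,y)$ is nonnegative and vanishes at $v=0$, so its $v$-differential vanishes there too. Therefore this function and each of its $y$-derivatives is $O(|v|^2)$, uniformly for $y\in L$ and $y+v\in\operatorname{supp}\chi$.

Together with (9), this bounds the $y$-derivatives of order at most $5$ of the last integrand by $C(1+|\xi|^{10})e^{-\eta|\xi|^2/2}$, with $C$ independent of $\beta$. The part $|\xi|\le1$ of the integral shows that $J_\beta$ is bounded below on $L$ by a positive constant for large $\beta$. Thus $\log J_\beta$ is bounded in $C^5(L)$, and

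$$\beta^{-1}\log Z\to f\quad\text{in }C^5(L).$$

Define $m^Z$ by the same formula as for polynomials. Since $\sum_j\mu_{ij}=\tilde m_i$, the same bounds give

$$\beta^{-1}m^Z(y)=\frac{\int\tilde m(x)\chi(x)e^{-\beta\Phi(x,y)}\,dx}{\int\chi(x)e^{-\beta\Phi(x,y)}\,dx}\longrightarrow\tilde m(y)$$

uniformly on $L$. Fix a large $\beta$.

*Step 4: making the exponents integers.* Let $L'$ be a compact neighborhood of $L$ in the open orthant. Replace the integral defining $Z$ by a Riemann sum, and its exponents by nearby positive rationals. In this way $Z$ is approximated in $C^5(L')$, as closely as we wish, by

$$W=\sum_{a=1}^{t}W_a,\qquad W_a=C_ay^{\gamma_a},\quad C_a>0,$$

where the entries of all the $\gamma_a$ have a common denominator $h$.

For a multiple $n$ of $h$, put

$$R_0=\frac1h\sum_\zeta\Big(\sum_a\zeta_aW_a\Big)^n,$$

where $\zeta$ runs over all $t$-tuples of $h$th roots of unity. In the multinomial expansion, only those products survive in which each $W_a$ has an exponent divisible by $h$, and they have positive coefficients. So $R_0\in\mathscr P$.

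The $h$ constant tuples contribute $W^n$. For every other tuple, $|\sum\zeta_aW_a|/W$ is at most some $\rho<1$ on $L'$. Hence $R_0/W^n-1$ is $O(n^5\rho^n)$ in $C^5(L')$. It follows that $n^{-1}\log R_0\to\log W$ in $C^5(L')$. With $n$ large and $N=\beta n$, this gives what Step 2 requires. ∎

*Proof that* (A) *implies* (B). Apply Lemma 7 to $f=\log P$, and keep the resulting $N$ and $R$ fixed. Put $g=\log P-N^{-1}\log R$. Then $\|g\|_5<\varepsilon$ and $P^N=Re^{Ng}$ on $\bar M$.

Choose polynomials $g_\nu\to g$ in $C^5(\bar M)$ with $\|g_\nu\|_5<\varepsilon$. Lemma 6(b) gives $H_\nu\in\mathscr P$ with $H_\nu=g_\nu+b_\nu$ on $\bar M$ and $[H_\nu]\le C_1\varepsilon$. Define

$$X_\nu=e^{-Nb_\nu}\sum_{l=0}^{l_\nu}\frac{(NH_\nu)^l}{l!}\in\mathscr P,$$

where the $l_\nu$ are so large that $X_\nu\to e^{Ng}$ in $C^5(\bar M)$. On $[0,\infty)$, a partial sum of the exponential series is at least its own derivative. Therefore

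$$0\le m_i^{X_\nu}\le N[H_\nu]\le NC_1\varepsilon.$$

Mean degrees add under multiplication. So the polynomials $R_\nu=RX_\nu\in\mathscr P$ satisfy

$$R_\nu\to P^N\ \text{ in }C^5(\bar M),\qquad|N^{-1}m^{R_\nu}-m|\le C_2\varepsilon\ \text{ on }K,\tag{10}$$

where $C_2$ depends only on $\bar M$.

It remains to remove the error $P^N-R_\nu$, which is a polynomial. By Lemma 6(b) there are $H'_\nu\in\mathscr P$ and $b'_\nu\ge0$ with

$$R_\nu+H'_\nu=P^N+b'_\nu\ \text{ on }\bar M,\qquad b'_\nu+[H'_\nu]\to0.$$

Fix $a$ with $0<a<\min_{\bar M}P^N$. By Lemma 6(a) there is $V\in\mathscr P$ with $V=P^N-a$ on $\bar M$. Put

$$\tau_\nu=\frac{b'_\nu}{a+b'_\nu},\qquad Q_\nu=(1-\tau_\nu)(R_\nu+H'_\nu)+\tau_\nu V.$$

Then $Q_\nu\in\mathscr P$, and on $\bar M$

$$Q_\nu=P^N+(1-\tau_\nu)b_\nu'-\tau_\nu a=P^N.$$

Moreover, on $K$,

$$P^Nm_i^{Q_\nu}=(1-\tau_\nu)R_\nu m_i^{R_\nu}+O\big([H'_\nu]+\tau_\nu[V]\big).$$

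Since $\tau_\nu\to0$, it follows from (10) that $m^{Q_\nu}-m^{R_\nu}\to0$ uniformly on $K$. So $|N^{-1}m^{Q_\nu}-m|<(C_2+1)\varepsilon$ on $K$ for large $\nu$. As $\varepsilon$ was arbitrary, (B) follows. ∎
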